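# THE STRONGEST SECOND-ORDER NECESSARY CONDITION IN NONLINEAR PROGRAMMING IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

Let $X$ be a real Banach space, $A$ a subset of $X$, and $g:X\to R^m$. Consider the problem

$$\text{Maximize }\{f(x)\mid g(x)=0,\ x\in A\}. \tag{1.1}$$

The feasible point under examination will always be $0$. Varaiya [1], extending Kuhn and Tucker [2], gave conditions under which a solution satisfies

$$f'(0)+\lambda\cdot g'(0)\in LP(A)\quad\text{for some }\lambda\in R^m, \tag{1.2}$$

where $LP(A)$ is the local polar of $A$. His hypotheses are the weak constraint qualification of [3], a sum rule for local polars, and a closedness condition which is automatic here. Like the sharper hypotheses of [4, 5], they refer to the feasible set, although the purpose of the theory is to replace that unknown set by derivatives. So suppose that only $A$ and the derivatives at $0$ up to order $k$ are given.

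**P1.** Are the derivatives of $f$ and $g$ compatible with $0$ being a local solution?

**P2.** Do the derivatives of $g$ guarantee (1.2) whenever $0$ is a local solution?

The answer to P1 is the strongest necessary condition of order $k$. The answer to P2 is the weakest constraint qualification of order $k$. For $k=1$ and $A=R^n$ both are rank conditions; see Remark 2.1 and [6]. For $k=2$ there is a long series of necessary conditions requiring no regularity [7–10]. Another series concerns $k=1$ and unions of polyhedra [11, 12]. We show that neither series can be completed effectively. Throughout, the data are rational and the dimension $n$ is part of the input.

1. For $k=2$, $A=R^n$ and 29 equality constraints, no algorithm answers P1 or P2. This holds for every class of functions between the polynomials and the twice differentiable functions (Theorem 4.1 and Corollary 4.1).
2. Let $k=1$ and let $A$ range over finite unions of polyhedral cones. For differentiable functions, P1 and P2 are decidable exactly when $m=1$ or $m$ is even. For $C^1$, smooth or polynomial functions they are undecidable for every $m\ge3$ (Theorem 4.2).

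These results concern conditions on derivatives. Local optimality in one completely specified polynomial program is decidable by Tarski's theorem.

The closest earlier work is that of Franek and Krčál [13]. Using [14, 15], they studied whether a piecewise linear system on a complex keeps a root under all continuous perturbations of a given size, and obtained a dichotomy by parity. Our second result adapts their method, adding a construction that makes the perturbations polynomial. The first needs a different mechanism, since the domain is all of $R^n$ and only 29 quadratic forms are prescribed. It rests on a necessary condition stating that second-order multipliers can be chosen continuously on compact sets of directions of constant rank. The encoding of quadratic Diophantine equations in a cell complex is taken from [14]. The device of asking whether a characteristic class is a square is due to Manin and Weinberger [16].

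Sec. II contains the definitions and the arithmetic construction. Sec. III derives two topological conditions for the existence of tangent directions. Sec. IV proves the results above.

## II. PRELIMINARY RESULTS

We write $A_X=g^{-1}(0)$ and otherwise follow [1].¹

**Def. 2.1** The *local cone* $LC(S)$ of a set $S\ni0$ consists of all limits of $x_j/t_j$ with $x_j\in S$ and $t_j\downarrow0$. The *local polar* $LP(S)$ consists of the functionals that are nonpositive on $LC(S)$. We say that $W$ *holds at* $0$ if the initial velocities of arcs in $A_X$ starting at $0$ generate $\ker g'(0)$ as a closed convex cone.

By [1, Theorem 2.1], if $0$ is a local solution of (1.1), then

$$f'(0)\in LP(A\cap A_X). \tag{2.1}$$

**Def. 2.2** A *class of order* $k$ is a family $\mathcal F$ of maps which contains the polynomials, and whose members are differentiable near $0$ and $k$ times differentiable at $0$. Fix $A$, and let $f_0,g_0$ be polynomials of degree at most $k$ vanishing at $0$.

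(a) The pair $(f_0,g_0)$ is *admissible* if $0$ is a local solution of (1.1) for some $f,g\in\mathcal F$ with these Taylor polynomials of order $k$.

(b) The map $g_0$ is *qualified* if (1.2) holds whenever $f,g\in\mathcal F$, the Taylor polynomial of $g$ is $g_0$, and $0$ is a local solution.

Thus P1 asks whether a pair is admissible, and P2 whether a map is qualified.

**Remark 2.1** Let $k=1$, $A=R^n$ and $(f_0,g_0)=(c,T)$. If $\lambda\cdot T=0$ with $\lambda\ne0$, then $Tx+|x|^2\lambda$ vanishes only at $0$, so every $c$ is admissible. If $T$ is onto, $c$ is admissible exactly when it lies in the row space of $T$ [20]. Hence admissibility is the Fritz John condition, and $T$ is qualified exactly when it has maximal rank.

Let $O^d=\{y\in R^{d+1}\mid \sum|y_i|=1\}$, with its natural triangulation. We use standard algebraic topology [19] and the following results.

**(F1)** The set of integer polynomials with no integer zero is not recursively enumerable² [17].

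**(F2)** First-order sentences about the ordered field of real numbers, with rational coefficients, are decidable. A compact semialgebraic set is a semialgebraic retract of an open semialgebraic neighborhood. These follow from Tarski's theorem and the triangulation theorem [18].

**(F3)** Fix $d$. Given a finite simplicial pair $(M,M_0)$ and a simplicial map $\varphi:M_0\to O^d$, consider whether $\varphi$ extends continuously to $M$. This is undecidable for even $d\ge2$ [14]. It is decidable for odd $d\ge3$ [15] and for $d=0,1$ [13, Lemma 2.4].

We next introduce a fixed family of linear operators. Let $\mathbb H$ denote the quaternions. Identify $\xi=(\xi_0,\xi_1)\in R\times\mathbb H=R^5$ with the matrix

$$\begin{pmatrix}\xi_0&\xi_1\\ \bar\xi_1&-\xi_0\end{pmatrix}.$$

Let $\Omega\cong R^{10}$ be the space of $2\times2$ quaternion matrices $\omega$ with $\omega^*=-\omega$. Its inner product is $\operatorname{Re}\operatorname{tr}(\omega^*\omega')$.

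**Def. 2.3** Put $J_\xi\omega=\frac12(\xi\omega+\omega\xi)$. This is a symmetric operator on $\Omega$, linear in $\xi$. For $\xi\in S^4$ put

$$E_\xi=\ker(I-J_\xi).$$

If $\varphi$ is a continuous map from a space $K$ to $S^4$, a *section over* $\varphi$ is a continuous choice of a unit vector in $E_{\varphi(x)}$ for each $x\in K$.

**Lemma 2.1** (a) Each $E_\xi$ has dimension 3. If $J_\xi\omega=0$ for all $\xi$, then $\omega=0$.

(b) Existence of a section depends only on the homotopy class of $\varphi$.

(c) There is a generator $\iota$ of $H^4(S^4;\mathbb Z)$ with the following property. If $K$ is a finite complex of dimension at most 4, a section over $\varphi$ exists if and only if $\varphi^*\iota$ is the square of an element of $H^2(K;\mathbb Z)$.

**Proof** (a) For $\xi=\operatorname{diag}(1,-1)$ we have

$$J_\xi\begin{pmatrix}p&b\\-\bar b&q\end{pmatrix}=\begin{pmatrix}p&0\\0&-q\end{pmatrix}.$$

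Every $\xi\in S^4$ equals $2\eta\eta^*-I$ for a unit column $\eta\in\mathbb H^2$, unique up to right multiplication by a unit quaternion. Unitary conjugation therefore gives

$$E_\xi=\{\eta p\eta^*\mid p\in\operatorname{Im}\mathbb H\}.$$

Suppose $J_\xi\omega=0$ for all $\xi$. The first formula gives $p=q=0$. The upper left entry of $J_{(0,\xi_1)}\omega$ is then $\operatorname{Im}(b\bar\xi_1)$. It vanishes for every $\xi_1$, so $b=0$.

(b) The unit vectors of $E_\xi$ are the matrices $\eta\mathbf i\eta^*$ with $2\eta\eta^*-I=\xi$. Two columns give the same matrix exactly when they differ on the right by a unit complex number. The bundle of unit vectors is thus the twistor fibration

$$\tau:\mathbb{CP}^3=S^7/S^1\longrightarrow S^7/S^3=S^4.$$

A section over $\varphi$ is a lift of $\varphi$ through $\tau$. Now use homotopy lifting.

(c) By the Gysin sequence, $\tau^*$ is an isomorphism on $H^4$. Choose $\iota$ with $\tau^*\iota=\alpha^2$, where $\alpha$ generates $H^2(\mathbb{CP}^3;\mathbb Z)$. A lift $\psi$ gives $\varphi^*\iota=(\psi^*\alpha)^2$.

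Conversely, let $\varphi^*\iota=e^2$. Since $\dim K\le4$, there is $\psi:K\to\mathbb{CP}^3$ with $\psi^*\alpha=e$. The maps $\tau\psi$ and $\varphi$ pull $\iota$ back to the same class, so they are homotopic by Hopf's classification theorem. Apply (b). Q.E.D.

**Lemma 2.2** From an integer polynomial $D$ one can compute a finite simplicial complex $K$ of dimension at most 4 and a simplicial map $\varphi:K\to O^4$ such that a section over $\varphi/|\varphi|$ exists if and only if $D$ has an integer zero.

**Proof** Introducing variables for products turns $D=0$ into a system of degree at most two. Homogenize with a variable $z_0$ and add the equation $z_0^2=1$. Solvability is unchanged, since a solution with $z_0=-1$ may be negated. After doubling, the system reads

$$\sum_{i,j}a^l_{ij}z_iz_j=b_l,\qquad l=1,\dots,L, \tag{2.2}$$

with symmetric integer matrices $(a^l_{ij})$.

Take a wedge of 2-spheres, one for each variable, and attach one 4-cell for each equation. The $l$-th attaching map is the sum of $a^l_{ii}$ times the Hopf map of the $i$-th sphere and, for $i<j$, $a^l_{ij}$ times the Whitehead product of the $i$-th and $j$-th spheres. With suitable orientations, $H^2$ and $H^4$ are free with bases $\alpha_i$ and $\gamma_l$ satisfying

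$$\alpha_i\alpha_j=\sum_l a^l_{ij}\gamma_l. \tag{2.3}$$

This space is homotopy equivalent to a finite simplicial complex $K$ of dimension 4 [19, Theorem 2C.5]. By Hopf's theorem and simplicial approximation, after subdividing $K$ there is a simplicial $\varphi:K\to O^4$ with

$$(\varphi/|\varphi|)^*\iota=\sum_l b_l\gamma_l. \tag{2.4}$$

This class is a square exactly when (2.2) is solvable, so Lemma 2.1(c) gives the required equivalence.

To compute such a pair, enumerate all finite complexes of dimension at most 4, together with simplicial maps to $O^4$ and lists of integer cochains. Integer linear algebra tests whether the cochains represent bases satisfying (2.3) and (2.4). We have shown that some candidate passes, so the enumeration stops. Q.E.D.

The last lemma replaces $K$ by a convex polytope in a space of fixed dimension. This is what will bound the number of constraints. Put

$$\Sigma=S^4\times S^9\subset R^{15},$$

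and write points of $R^{15}$ as $a=(\xi,\zeta)\in R^5\times R^{10}$.

**Lemma 2.3** From $D$ one can compute a polytope $\Pi\subset R^{15}$ with rational vertices and nonempty interior such that:

(a) If $D$ has no integer zero, there is a compact $C\subset\Sigma\cap\operatorname{int}\Pi$ with no section over $\xi|_C$.

(b) If $D$ has an integer zero, there is a section over $\xi|_{\Sigma\cap\Pi}$.

**Proof** Take $K,\varphi$ from Lemma 2.2. Embed $K$ linearly in $R^9$, with its vertices at distinct integer points of the curve $(t,t^2,\dots,t^9)$. Let $j:R^9\to S^9$ be inverse stereographic projection, and put

$$C=\{(\varphi(x)/|\varphi(x)|,\ j(x))\mid x\in K\}.$$

This is an explicitly given compact semialgebraic set homeomorphic to $K$. A section over $\xi|_C$ exists exactly when $D$ has an integer zero.

We claim that there are a rational polytope $\Pi$ and a continuous semialgebraic map $\rho$ with

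$$C\subset\operatorname{int}\Pi,\qquad \rho:\Sigma\cap\Pi\to C,\qquad |\rho(a)-a|<1. \tag{2.5}$$

By (F2) there is a semialgebraic retraction $\rho$ of an open neighborhood $U$ onto $C$. Shrink $U$ so that $|\rho(a)-a|<1$ on it. Since $\Sigma$ lies on a Euclidean sphere, $\Sigma\cap\operatorname{conv}C=C$. Hence $\operatorname{conv}C$ has positive distance from $\Sigma\setminus U$. Cover $C$ by the interiors of finitely many sufficiently small rational cubes that meet $C$, and let $\Pi$ be their convex hull. Then $\Sigma\cap\Pi\subset U$, which proves the claim.

To find $\Pi$, enumerate rational polytopes together with formulas having real parameters. By (F2) we can decide whether, for some values of its parameters, a formula defines the graph of a continuous map satisfying (2.5). The enumeration stops by the claim.

Statement (a) is now immediate. For (b), composing a section over $\xi|_C$ with $\rho$ gives a section over $\xi\circ\rho$. By (2.5) the maps $\xi\circ\rho$ and $\xi$ are nowhere antipodal, so they are homotopic. Apply Lemma 2.1(b). Q.E.D.

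## III. CONSTRAINT QUALIFICATION

The usual qualifications show that a specified direction belongs to the local cone. The two theorems of this section show that the local cone must meet a specified compact set, without saying where.

Let $X$ be a Banach space. Let $g:X\to R^m$ be differentiable near $0$ and twice differentiable at $0$, with $g(0)=0$. Fix any inner product on $R^m$, let $\pi$ be the orthogonal projection onto $(g'(0)X)^\perp$, and put

$$G(x)=g'(0)x+\tfrac12\pi g''(0)(x,x).$$

**Theorem 3.1** Let $H\subset X$ be a compact set on which $G$ vanishes and $G'$ has constant rank. If $H$ does not meet $LC(A_X)$, there is a *continuous* map $\lambda:H\to R^m\setminus\{0\}$ such that

$$\lambda(h)\cdot G'(h)=0\quad\text{for all }h\in H. \tag{3.1}$$

**Proof** We make a Lyapunov–Schmidt reduction with parameter $h$. For small $t>0$ put

$$G_t(x)=t^{-1}(I-\pi)g(tx)+t^{-2}\pi g(tx).$$

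Since $\pi g'(0)=0$, we have $G_t'\to G'$ uniformly on bounded sets. Since $G_t(0)=G(0)=0$, also $G_t\to G$ uniformly on bounded sets.

The zeros of $G_t$ are the points of $t^{-1}A_X$. There is $\delta>0$ such that, for $t<\delta$, none of them is within distance $\delta$ of $H$. Otherwise compactness would give a point of $H\cap LC(A_X)$.

For each $h\in H$, some finite-dimensional subspace has the same image under $G'(h)$ as $X$ does. Because the rank is constant, this subspace also serves for nearby points of $H$. By compactness there is a finite-dimensional $X_0$ with

$$G'(h)X_0=G'(h)X\quad\text{for all }h\in H.$$

Let $B(h):R^m\to X_0$ be the Moore–Penrose inverse of $G'(h)|_{X_0}$, relative to a fixed inner product on $X_0$. Constancy of rank makes $B$ continuous, hence bounded. Moreover,

$$B(h)G'(h)B(h)=B(h),\qquad \ker B(h)=(G'(h)X)^\perp. \tag{3.2}$$

On the closed ball of radius $\epsilon$ in $X_0$ consider

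$$\Psi_h(v)=B(h)\,[G'(h)v-G_t(h+v)].$$

Choose first $\epsilon<\delta$ and then $t<\delta$ so small that $\|\Psi_h'(v)\|\le\frac12$ and $\|\Psi_h(0)\|\le\epsilon/2$ for all $h$ and $v$. Then $\Psi_h$ is a contraction of the ball, and its fixed point $v(h)$ depends continuously on $h$.

The fixed point lies in the range of $B(h)$, so (3.2) gives $B(h)G_t(h+v(h))=0$. Hence

$$\lambda(h)=G_t(h+v(h))$$

is continuous and satisfies (3.1). It is nonzero by the choice of $\delta$. Q.E.D.

**Corollary 3.1** (a) If $G(h)=0$ and $G'(h)$ is onto, then $h\in LC(A_X)$.

(b) Let $0$ be a local solution of (1.1) with $A=X$. Let $H\subset\{h\mid f'(0)h>0\}$ be compact, with $G=0$ and $G'$ of constant rank on $H$. Then (3.1) has a continuous, nowhere vanishing solution.

**Proof** For (a) take $H=\{h\}$. For (b) use (2.1). Q.E.D.

**Remark 3.1** Part (a), and part (b) for a single direction, belong to the theory of Tret'yakov and Avakov [7, 8]. Continuity is a further restriction. For $x=(s,p,q,y_1,y_2)$ let

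$$G(x)=\big(p^2+q^2-s^2,\ \ (s-p)y_1-qy_2,\ \ -qy_1+(s+p)y_2\big).$$

At $h=(1,\cos\theta,\sin\theta,0,0)$, the solutions of (3.1) are the multiples of $(0,\cos\frac\theta2,\sin\frac\theta2)$. Each of these directions has a nonzero multiplier, but there is no continuous nonzero choice around the circle. So $0$ never maximizes $s$ locally under constraints whose second-order Taylor polynomial is $G$.

We now turn to first derivatives. Let $A\subset R^n$ be a finite union of polyhedral cones and let $T:R^n\to R^m$ be linear. Subdivide $A$ into a fan of simplicial cones, each mapped by $T$ into one closed orthant.³ Choose a generator on each ray.

The convex hulls of the generators of the cones form a complex $K$, and $A$ is the cone over $K$. For a set $N$ of generators, let $K_N$ consist of the simplices with all vertices in $N$. Let $Z$ be the set of generators annihilated by $T$, and $V$ the set of the others. By the orthant condition, $T$ has no zero on $K_V$.

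**Def. 3.1** A set $N\subset Z$ is *removable* if $T|_{K_V}$ extends to a continuous map $K_{N\cup V}\to R^m\setminus\{0\}$.

Subsets of removable sets are removable. The next theorem is a local counterpart of [13, Lemma 3.3].

**Theorem 3.2** (a) Let $g$ be continuous on $A$ near $0$, with $g(x)=Tx+o(|x|)$ there. If $N$ is not removable, then $LC(A\cap A_X)$ meets $K_N$.

(b) In the class of all differentiable maps, $(c,T)$ is admissible if and only if $N=\{v\in Z\mid c(v)>0\}$ is removable.

**Proof** Write $x\in A$ as a nonnegative combination of the generators of a cone containing it. Let $x_N$ and $x_V$ be the partial sums over $N$ and $V$, and let $r(x)$ be the sum of the coefficients in $x_V$. These are well defined, continuous and positively homogeneous in $x$. Also $Tx=Tx_V$, which is nonzero exactly when $r(x)>0$.

(a) Suppose the local cone misses $K_N$. By compactness there is $\delta\in(0,\frac12)$ such that, for small $t$, the map $g_t(x)=g(tx)/t$ has no zero on $K_{N\cup V}\cap\{r\le2\delta\}$. On $K$ the maps $g_t$ converge uniformly to $T$, and $T$ is bounded away from zero where $r\ge\delta$.

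Choose a continuous $\chi$ with values in $[0,1]$, equal to 1 where $r\le\delta$ and to 0 where $r\ge2\delta$. For small $t$, the map $\chi g_t+(1-\chi)T$ has no zero on $K_{N\cup V}$ and equals $T$ on $K_V$. So $N$ is removable.

(b) Since $c>0$ on $K_N$, necessity follows from (a) and (2.1).

Conversely, let $\Phi$ be an extension as in Def. 3.1. Extend it by positive homogeneity to the cone over $K_{N\cup V}$. For $x\in A\setminus\{0\}$ put

$$\theta(x)=\max\{0,\ |x|-r(x)/|x|\},\qquad \hat g(x)=\Phi(\theta(x)x_N+x_V).$$

If $r(x)\ge|x|^2$, then $\hat g(x)=Tx$. Otherwise both $\hat g(x)$ and $Tx$ are bounded by a constant times $|x|^2$. Thus $(\hat g-T)/|x|^2$ is bounded. By Tietze's theorem, $\hat g$ extends continuously to $R^n\setminus\{0\}$ with this property.

If $x\in A\setminus\{0\}$ and $\hat g(x)=0$, then $x_V=0$. Hence $\theta(x)>0$, so $x_N=0$ and $c(x)\le0$. Therefore $\hat g$ has no zero on

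$$S=\{x\in A\setminus\{0\}\mid c(x)\ge|x|^2\},$$

which is closed in $R^n\setminus\{0\}$. Using a partition of unity, choose a smooth $g$ on $R^n\setminus\{0\}$ with

$$|g(x)-\hat g(x)|<\min\{|x|^2,\ |\hat g(x)|+\operatorname{dist}(x,S)\},$$

and put $g(0)=0$. Then $g$ is everywhere differentiable, $g'(0)=T$, and $g$ has no zero on $S$. So $0$ solves (1.1) for $f(x)=c(x)-|x|^2$. Q.E.D.

## IV. MAIN RESULTS

We first take $A=R^n$ and write $s$ for the first coordinate of $x$.

**Theorem 4.1** From an integer polynomial $D$ one can compute a number $n$ and a homogeneous quadratic map $Q:R^n\to R^{29}$, with rational coefficients, having the following properties.

(a) Suppose $D$ has no integer zero. Let $g$ be differentiable near $0$ and twice differentiable at $0$, with second-order Taylor polynomial $Q$. Then

$$Co(LC(A_X))=R^n.$$

Hence $f'(0)=0$, and (1.2) holds, whenever $0$ is a local solution of (1.1). If $g$ is a polynomial, $W$ holds at $0$.

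(b) Suppose $D$ has an integer zero. For every sufficiently large $k$ there is a polynomial $g$ such that $g-Q$ is homogeneous of degree $k$ and

$$A_X\subset\{s=0\}.$$

Hence $0$ is the unique global solution of (1.1) for $f(x)=s-|x|^2$, while (1.2) and $W$ both fail at $0$.

**Proof** Let $v_1,\dots,v_L$ be the vertices of the polytope $\Pi$ of Lemma 2.3. Take variables

$$s\in R,\qquad a=(\xi,\zeta)\in R^{15},\qquad y\in R^L,\qquad\omega\in\Omega,$$

and write $u=(a,y,\omega)$. Define $F=(F_1,\dots,F_5)$, with values in $R^{15}\times R^3\times\Omega=R^{28}$, by

$$\begin{aligned}
F_1(s,u)&=\sum_j y_j^2v_j-sa,\\
F_2(s,u)&=|y|^2-s^2,\\
F_3(s,u)&=|\xi|^2-s^2,\\
F_4(s,u)&=|\zeta|^2-s^2,\\
F_5(s,u)&=s\omega-J_\xi\omega .
\end{aligned}$$

With further variables $w\in R$ and $z\in R^{28}$, put

$$x=(s,u,w,z),\qquad Q(x)=\big(F(s,u)+wz,\ sw\big). \tag{4.1}$$

(a) Since $g'(0)=0$, the map $G$ of Sec. III is $Q$.

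*Claim 1: $Co(LC(A_X))$ contains the hyperplane $\{s=0\}$.*

Consider the zeros

$$h=(0,\ u,\ w,\ -F(0,u)/w),\qquad w\ne0, \tag{4.2}$$

of $Q$. At such a point, variations of $z$ give all of $R^{28}\times\{0\}$, and a variation of $s$ changes the last component. Thus $Q'(h)$ is onto, and $h\in LC(A_X)$ by Corollary 3.1(a). The set (4.2) is symmetric about $0$, so it suffices to show that it spans the hyperplane.

Suppose a linear functional $\alpha(u)+\beta w+\gamma\cdot z$ vanishes on (4.2). Comparing powers of $w$ gives $\alpha=0$, $\beta=0$ and $\gamma\cdot F(0,u)\equiv0$. The last identity reads

$$\sum_j y_j^2(\gamma_1\cdot v_j+\gamma_2)+\gamma_3|\xi|^2+\gamma_4|\zeta|^2-\langle J_\xi\gamma_5,\omega\rangle\equiv0.$$

Since $\Pi$ has interior, $\gamma_1=0$ and $\gamma_2=0$. Clearly $\gamma_3=\gamma_4=0$, and Lemma 2.1(a) gives $\gamma_5=0$. This proves Claim 1.

*Claim 2: $LC(A_X)$ contains a vector with $s=1$ and a vector with $s=-1$.*

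Let $C$ be as in Lemma 2.3(a). Each $a\in\operatorname{int}\Pi$ can be written as

$$a=\sum_j t_j(a)v_j,\qquad \sum_jt_j(a)=1,\qquad t_j(a)>0.$$

The vectors $(v_j,1)$ span $R^{16}$, so the weights can be chosen continuously near any point. A partition of unity makes them continuous on $C$. Put $y_j(a)=\sqrt{t_j(a)}$, and let $h(a)$ be the point with coordinates

$$s=1,\qquad u=(a,y(a),0),\qquad w=0,\qquad z=0.$$

Then $Q(h(a))=0$ for $a\in C$.

We compute the range of $Q'(h(a))$. The term $wz$ has derivative zero there. The derivative of $(F_1,F_2)$ with respect to $y$ is onto $R^{16}$, because every $y_j(a)$ is positive. The functions $F_3,F_4$ do not involve $y$, and their derivative with respect to $a$ is onto $R^2$. Since $\omega=0$, the derivative of $F_5$ is $(I-J_\xi)\,d\omega$. The derivative of $sw$ is $dw$. Neither $\omega$ nor $w$ occurs in $F_1,\dots,F_4$. Hence the range is

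$$R^{18}\times(I-J_\xi)\Omega\times R.$$

It has constant dimension 26, and its orthogonal complement is $\{0\}\times E_\xi\times\{0\}$.

If $h(C)$ missed $LC(A_X)$, Theorem 3.1 would give, after normalization, a section over $\xi|_C$. There is none. The same argument applies to $-h(C)$, since $Q'(-h)=-Q'(h)$. This proves Claim 2.

The two claims give $Co(LC(A_X))=R^n$, and then (2.1) gives $f'(0)=0$ at a local solution.

Finally, let $g$ be a polynomial and let $h\in LC(A_X)$. Apply the curve selection lemma [18] to $\{(t,x)\mid t>0,\ g(tx)=0\}$ at $(0,h)$, and parametrize the curve by $t$. We obtain a feasible arc $t\mapsto tx(t)$ with initial velocity $h$. So $W$ holds at $0$.

(b) By Lemma 2.3(b) there is a section $e$ over $\xi|_{\Sigma\cap\Pi}$. Choose a polynomial $p:R^{15}\to\Omega$ with $|p-e|<1$ on this compact set. Then

$$\langle p(a),e(a)\rangle>0\quad\text{for all }a\in\Sigma\cap\Pi. \tag{4.3}$$

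For $k\ge\max\{3,\deg p\}$, the expression $s^kp(a/s)$ is a homogeneous polynomial of degree $k$. Obtain $g$ from (4.1) by adding it to $F_5$.

Suppose $g(x)=0$ and $s\ne0$. The last equation gives $w=0$. Then $F_1=F_2=0$ gives $a/s\in\Pi$, and $F_3=F_4=0$ gives $a/s\in\Sigma$. The remaining equation is

$$s(I-J_{\xi/s})\omega+s^kp(a/s)=0.$$

Take the inner product with $e(a/s)$. The first term drops out, because $I-J_{\xi/s}$ is symmetric and annihilates $e(a/s)$. What remains contradicts (4.3).

Thus $s=0$ on $A_X$. The other assertions follow, since $g'(0)=0$ and $f'(0)\ne0$. Q.E.D.

**Corollary 4.1** Let $A=R^n$ with $n$ variable, let $m=29$, and fix any class of order 2. Among rational data, neither the inadmissible pairs nor the qualified maps form a recursively enumerable set. In particular, P1 and P2 are undecidable.

**Proof** By Theorem 4.1 the following are equivalent: $D$ has no integer zero; the pair $(s-|x|^2,Q)$ is inadmissible; $Q$ is qualified. Apply (F1). Q.E.D.

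**Remark 4.1** (a) Consider a second-order condition expressed, effectively for each $n$, by polynomial inequalities with any number of quantifiers over directions, multipliers or subspaces. Conditions on ranks, eigenvalues and indices of quadratic forms are of this kind. By (F2) the condition is decidable. If it is necessary for optimality, it therefore accepts some derivatives that occur at no local solution. If it guarantees (1.2), it rejects some qualified map. Corollary 4.1 shows that an effectively listed infinite family of such conditions does no better.

(b) Higher derivatives do not help. Since $k$ in Theorem 4.1(b) can be arbitrarily large, Corollary 4.1 holds for every order at least 2. Replacing $s^k$ by $e^{-1/s^2}$ even gives a smooth $g$ whose entire Taylor series is $Q$.

(c) No computable function of $Q$ bounds the degree needed in Theorem 4.1(b). With such a bound, (F2) would decide whether $D$ has an integer zero.

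We now allow a set constraint and use first derivatives only.

**Theorem 4.2** Fix $m\ge1$. Let $A$ range over finite unions of rational polyhedral cones in spaces $R^n$, and let $c$ and $T$ be rational.

(a) If $m=1$ or $m$ is even, P1 and P2 are decidable for the class of all differentiable maps.

(b) If $m\ge3$ is odd, both are undecidable for every class of order 1.

(c) If $m\ge3$, both are undecidable for every class of order 1 consisting of $C^1$ maps.

**Proof** (a) Send each $v\in V$ to the signed coordinate vector belonging to the first nonzero component of $Tv$. By the orthant condition this defines a simplicial map $K_V\to O^{m-1}$, and the straight-line homotopy from it to $T$ avoids $0$. By homotopy extension, $N$ is removable exactly when this map extends to $K_{N\cup V}$. This is decidable by (F3), so Theorem 3.2(b) decides P1.

By the same theorem, $T$ is qualified exactly when

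$$\{c\mid c\le0\text{ on }Z\setminus N\}\subset LP(A)+\{\lambda\cdot T\mid\lambda\in R^m\}$$

for every removable $N$. These are finitely many inclusions between rational polyhedral cones, so P2 is decidable.

(b) Let $(M,M_0,\varphi)$ be an instance of (F3) with $d=m-1$. After barycentric subdivision we may assume three things. Pairwise adjacent vertices of $M$ span a simplex. A simplex with all its vertices in $M_0$ belongs to $M_0$. The map $\varphi$ takes each simplex of $M_0$ affinely into a face of $O^{m-1}$, with rational values at the vertices.

Add a duplicate $v'$ of each vertex $v$ of $M_0$. Define a complex $K$ as follows. A set of unprimed vertices is a simplex if it is one in $M$. A set containing a primed vertex is a simplex if erasing the primes gives a simplex of $M_0$. Pairwise adjacent vertices of $K$ again span a simplex. Erasing primes defines a simplicial map $\kappa:K\to M$.

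Realize the vertices of $K$ as the coordinate vectors of $R^n$. The cone over $K$ is

$$A=\{x\ge0\mid x_ix_j=0\text{ whenever }i\ne j\text{ are not adjacent}\}. \tag{4.4}$$

Put $Tv=0$, $Tv'=\varphi(v)$ and $c(x)=\sum x_i$. This is the setting of Theorem 3.2, with $Z$ the unprimed and $V$ the primed vertices.

*Suppose $\varphi$ does not extend.* Then $Z$ is not removable. For if $\Psi$ were a nowhere vanishing extension of $T|_{K_V}$ to $K$, then

$$\Psi((1-t)x+tx'),\qquad x\in M_0,$$

would be a nowhere vanishing homotopy from $\Psi|_{M_0}$ to $\varphi$. Here $x'$ is the duplicate of $x$. Normalization and homotopy extension would then extend $\varphi$ to $M$. By Theorem 3.2, $(c,T)$ is therefore inadmissible.

*Suppose $\varphi$ extends to $\Phi:M\to O^{m-1}$.* Choose a polynomial $p$ with $\|p-\Phi\kappa\|_1<1$ on $K$. For each $x\in K$ there is $\ell\in\{-1,1\}^m$ with

$$\ell\cdot\Phi\kappa(x)=1,\qquad \ell\cdot Tx\ge0.$$

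Indeed, either $Tx=0$, or $x$ lies in a simplex over some simplex $\sigma$ of $M_0$. In the second case, take the sign vector of a facet containing $\varphi(\sigma)$.

It follows that $\ell\cdot(Tx+tp(x))>0$ for all $t>0$. With $k=\deg p+2$, the polynomial

$$g(x)=Tx+c(x)^k\,p(x/c(x)) \tag{4.5}$$

therefore has no zero on $A\setminus\{0\}$, and $g'(0)=T$. So $(c,T)$ is admissible. By (F3), P1 is undecidable.

For P2 take, in $R^n\times R^m$,

$$\tilde A=(A\times\{0\})\cup(\{c\le0\}\times R^m),\qquad \tilde T(x,z)=Tx+z.$$

Note that $LP(\tilde A)=\{0\}$. If $\varphi$ extends, use the constraint $g(x)+z$, with $g$ from (4.5). Then $0$ maximizes $c(x)$, but $(c,0)$ is not in the row space of $\tilde T$. So $\tilde T$ is not qualified.

If $\varphi$ does not extend, let $\tilde g$ be any differentiable constraint with derivative $\tilde T$ at $0$. Fix $x$ with $c(x)\le0$. The maps $z\mapsto\tilde g(tx,tz)/t$ converge to $z\mapsto Tx+z$ uniformly on bounded sets. By Brouwer's theorem they have zeros tending to $-Tx$. So the local cone of the feasible set contains the half-space $\{c\le0\}$ of $\ker\tilde T$.

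By Theorem 3.2(a), applied to $\tilde g(\cdot,0)$, the local cone also contains a vector of $\ker\tilde T$ with $c=1$. At a local solution, (2.1) now forces $f'(0)$ to vanish on $\ker\tilde T$, which gives (1.2). So $\tilde T$ is qualified, and P2 is undecidable.

(c) It remains to treat even $m\ge4$. Take the instances of (b) with $m-1$ constraints. Add a free variable $z_0$ and a constraint with linear part $z_0$. For $C^1$ data, the new equation can be solved near $0$ for $z_0$, as a $C^1$ function of the other variables with derivative zero at $0$. Substitution returns a problem with the original first derivatives, and the new multiplier absorbs $\partial f/\partial z_0$. The polynomial examples carry over by adding the equation $z_0=0$. Thus the answers to P1 and P2 for these instances are unchanged. Q.E.D.

**Remark 4.2** The polynomial constraint $g(x)+z$ above is a submersion, so it satisfies the Kuhn–Tucker qualification at every point. The hypothesis of [1, Theorem 4.1] that fails is the sum rule for local polars. In our Theorem 4.1 that rule is trivially true, and the hypothesis that fails is $W$.

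The first-order result also holds for complementarity constraints in their usual form.

**Corollary 4.2** For every class of order 1 consisting of $C^1$ maps, P1 is undecidable on the sets

$$R^n\times\{(a,b)\in R^L\times R^L\mid a\ge0,\ b\ge0,\ a\cdot b=0\},$$

where $n$, $L$ and $m$ are part of the input.

**Proof** Take $A,T,c$ from the construction at (4.4). Write $t^+=\max\{t,0\}$ and define

$$\psi_i(x)=\Big(x_i-\max\big(\{0\}\cup\{x_j\mid j\ne i\text{ not adjacent to }i\}\big)\Big)^+.$$

Then $\psi$ is a retraction of $R^n$ onto $A$. Since $\max\{p,q\}=p+(q-p)^+$, it is computed by steps

$$a_l=\Lambda_l(x,a_1,\dots,a_{l-1})^+,\qquad l=1,\dots,L,\qquad \psi(x)=\Gamma a,$$

with rational linear maps $\Lambda_l$ and $\Gamma$. As linear data take the objective $c(\Gamma a)$ and the constraints

$$a_l-b_l-\Lambda_l=0\quad(l=1,\dots,L),\qquad T\Gamma a=0.$$

If $\varphi$ extends, replace $T\Gamma a$ by $g(\Gamma a)$, with $g$ from (4.5). Then $\Gamma a=0$ on the feasible set, so the data are admissible.

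Suppose $\varphi$ does not extend, and take any $C^1$ problem with these linear parts. Parametrize the complementarity set by $d=a-b$. The first $L$ equations become

$$d_l-\Lambda_l(x,d^+)=e_l(x,d),$$

where $e(0)=0$ and the Lipschitz constant of $e$ tends to zero on shrinking balls. For a prescribed right side, this triangular system has a unique solution, Lipschitz in $x$ and in the right side. The contraction principle therefore gives a continuous solution $d(x)$ near $0$, within $o(|x|)$ of the solution for $e=0$.

For $x\in A$, the remaining constraint becomes a continuous map $Tx+o(|x|)$, and the objective becomes $c(x)+o(|x|)$. Theorem 3.2(a) gives feasible points arbitrarily near $0$ with positive objective. So the data are inadmissible. Q.E.D.

**Remark 4.3** We have not determined the least number of constraints for which Corollary 4.1 holds. Nor does Theorem 4.2 settle the classes of $C^1$ or smoother maps when $m\le2$.

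## REFERENCES

[1] P. P. Varaiya, "Nonlinear programming in Banach space," ERL Tech. Memo. M-137, University of California, Berkeley, 1965; SIAM J. Appl. Math., 15, pp. 284–293, 1967.

[2] H. W. Kuhn and A. W. Tucker, "Nonlinear programming," Proc. Second Berkeley Symp. on Math. Stat. and Probability, pp. 481–492, 1951.

[3] K. J. Arrow, L. Hurwicz, and H. Uzawa, "Constraint qualifications in maximization problems," Naval Res. Log. Quart., 8, pp. 175–191, 1961.

[4] M. Guignard, "Generalized Kuhn–Tucker conditions for mathematical programming problems in a Banach space," SIAM J. Control, 7, pp. 232–241, 1969.

[5] F. J. Gould and J. W. Tolle, "A necessary and sufficient qualification for constrained optimization," SIAM J. Appl. Math., 20, pp. 164–172, 1971.

[6] L. Hurwicz and M. K. Richter, "Optimization and Lagrange multipliers: non-$C^1$ constraints and 'minimal' constraint qualifications," Discussion Paper 280, Center for Economic Research, University of Minnesota, 1995.

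[7] A. A. Tret'yakov, "Necessary and sufficient conditions for optimality of $p$-th order," USSR Comput. Math. Math. Phys., 24, 1984.

[8] E. R. Avakov, "Extremum conditions for smooth problems with equality-type constraints," USSR Comput. Math. Math. Phys., 25, 1985.

[9] A. V. Arutyunov, *Optimality Conditions: Abnormal and Degenerate Problems*, Kluwer, 2000.

[10] H. Gfrerer, "Second-order necessary conditions for nonlinear optimization problems with abstract constraints: the degenerate case," SIAM J. Optim., 18, pp. 589–612, 2007.

[11] H. Scheel and S. Scholtes, "Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity," Math. Oper. Res., 25, pp. 1–22, 2000.

[12] H. Gfrerer, "Optimality conditions for disjunctive programs based on generalized differentiation with application to mathematical programs with equilibrium constraints," SIAM J. Optim., 24, pp. 898–931, 2014.

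[13] P. Franek and M. Krčál, "Robust satisfiability of systems of equations," J. ACM, 62, 2015. Numbering refers to arXiv:1402.0858.

[14] M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek, and U. Wagner, "Extendability of continuous maps is undecidable," Discrete Comput. Geom., 51, pp. 24–66, 2014.

[15] L. Vokřínek, "Decidability of the extension problem for maps into odd-dimensional spheres," Discrete Comput. Geom., 57, pp. 1–11, 2017.

[16] F. Manin and S. Weinberger, "Algorithmic aspects of immersibility and embeddability," arXiv:1812.09413.

[17] Yu. V. Matiyasevich, *Hilbert's Tenth Problem*, MIT Press, 1993.

[18] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[19] A. Hatcher, *Algebraic Topology*, Cambridge University Press, 2002.

[20] H. Halkin, "Implicit functions and optimization problems without continuous differentiability of the data," SIAM J. Control, 12, pp. 229–236, 1974.

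## FOOTNOTES

¹ Derivatives are Fréchet derivatives, objectives are differentiable at $0$, and maps need only be defined near $0$. $Co(S)$ is the closed convex cone generated by $S$.

² A set is recursively enumerable if some algorithm lists exactly its members. Every decidable set is recursively enumerable.

³ Cut $A$ by the hyperplanes defining its cones, the coordinate hyperplanes, and the kernels of the components of $T$, and then subdivide barycentrically. For rational data this is effective and gives rational generators.
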